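# ON THE ESTIMATION OF AN ADDITIVE SUPPORT SURFACE OF VARYING SHARPNESS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A density vanishes at its support surface like a power, greater than 1, of the depth, and this power varies along the surface. We ask how accurately one point of the surface can be located when the surface is Hölder smooth and is additive, or has only prescribed interactions. Under an explicit inequality between the smoothness parameters, and with the second-order exponent of the density known, we determine the minimax rate up to a constant factor. In contrast with the case of a curve, the rate is generally not governed by the sharpness at the point of interest. For two additive components it depends on the sharpest point of each coordinate line through that point, and on the bluntest corner of the best rook path joining the two lines. This corner may be far from both lines and yet decide the rate alone. The lower bound holds without the inequality, but an example shows that it is then not always attainable. We also show that ignorance of the second-order exponent can cost a power of the sample size.

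**KEYWORDS.** Adaptation, additive model, bottleneck path, convergence rate, frontier, Hellinger modulus, support.

**SHORT TITLE.** Additive support surface

**AMS SUBJECT CLASSIFICATION.** Primary 62G05, 62C20; Secondary 62G32.

## 1. INTRODUCTION

How well the endpoint of a distribution can be located depends on how quickly the density dies away there. If the density at depth $u$ is $au^\alpha\{1+O(u^\gamma)\}$, with $\alpha>1$, then the best rate from a sample of size $n$ is $n^{-1/p}$, where

$$p=2+\frac{\alpha-1}{\gamma+1}. \tag{1.1}$$

See Hall (1982) for attainability, and Hall, Nussbaum and Stern (1997) for optimality. We call a boundary *sharp* where $p$ is small and *blunt* where it is large.

Hall, Nussbaum and Stern considered a support curve $y=g(x)$ of smoothness $\tau$, along which $\alpha$ and $\gamma$ vary. They proved that $g(0)$ cannot be estimated faster than $n^{-1/\{p(0)+1/\tau\}}$, and interpreted this rate as the superposition of an endpoint problem and a smoothing problem. Rates under other tail conditions were obtained by Härdle, Park and Tsybakov (1995) and Hall and Van Keilegom (2009). Jirak, Meister and Reiß (2014) treated adaptation to location-dependent sharpness, and Selk, Tillier and Marigliano (2022) treated several covariates. In all this work the sharpness enters the pointwise rate only through its value at the point concerned.

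With several covariates it is usual to impose structure; see Wang, Xue and Yang (2020) for additive frontiers. If at most $q$ covariates interact, the dimension reduction principle of Stone (1985, 1994) suggests the rate $n^{-1/\{p(0)+q/\tau\}}$. We determine how far this local rate can be improved.

To describe the answer, let $g(x_1,x_2)=g_1(x_1)+g_2(x_2)$ on $[-1,1]^2$. A *rook path* is a finite sequence

$$(0,t_1),\ (s_1,t_1),\ (s_1,t_2),\ (s_2,t_2),\ \ldots,\ (s_k,t_k),\ (s_k,0)$$

of points of the square. The origin by itself also counts as a path. Let $p_*$ be the infimum, over rook paths, of the largest value of $p$ at a point of the sequence. Under the smoothness condition (2.6) below, the minimax rate at the origin is $n^{-\rho+o(1)}$, where

$$\frac1\rho=\max\Big\{\min_t p(0,t)+\frac1\tau,\ \ \min_s p(s,0)+\frac1\tau,\ \ p_*\Big\}. \tag{1.2}$$

The local shape of each component is learnt where its coordinate line is sharpest. The levels of the two components must then be tied together through a chain of other locations, and the weakest link contributes $p_*$. We prove a version of (1.2) for every hierarchical interaction model, and identify the minimax rate up to a constant. The estimator uses $\gamma$ and the smoothness bounds, but not $a$ or $\alpha$.

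Two further lower bounds mark the limits of the improvement. First, to exploit distant sharp locations one must know which of them can be trusted. We characterise the exponents attainable simultaneously for finitely many candidate functions $\gamma$, and find a polynomial loss that does not arise for curves. Secondly, (1.2) can fail when $\gamma$ is small, so some condition like (2.6) is necessary. We do not determine the minimax rate when (2.6) fails, and we do not treat $\alpha\le1$.

Several of our tools are borrowed. The Hellinger modulus is due to Donoho and Liu (1991), and the passage from a hardest perturbation to a linear estimator follows Donoho (1994). Lemma 3.1 is a variant of the endpoint construction of Hall, Nussbaum and Stern. The adaptation argument uses ideas of Lepski (1990) and Cai and Low (2005). The link between additive effects and connectivity of a bipartite graph is classical in the design of experiments (Bose, 1947). It reappears in work on network regression (Jochmans and Weidner, 2019) and extrapolation (Dong and Ma, 2023). Here the design covers the whole square, and the graph is created by the variation in sharpness.

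Section 2 gives the estimator and its rate. Section 3 contains the lower bounds, and Section 4 proves the theorems of Section 2.

## 2. MAIN PROPERTIES OF THE ESTIMATOR

**2.1 METHODOLOGY.** Put $Q=[-1,1]^d$. Let $\mathcal S$ be a nonempty family of subsets of $\{1,\dots,d\}$, closed under taking subsets, and let $q=\max_{S\in\mathcal S}|S|$. In the additive model $\mathcal S$ consists of the empty set and the singletons. Write $\|\cdot\|_\tau$ for the Hölder norm of order $\tau>0$ on $Q$, which includes the suprema of all derivatives of order less than $\tau$. Let $\mathcal G(C)$ be the class of functions

$$g(x)=\sum_{S\in\mathcal S}g_S(x_S),\qquad \|g\|_\tau\le C,$$

with continuous components $g_S$. It is convex, symmetric and compact in the uniform norm.

Fix $C>1$, $s>0$, and $\kappa>0$ with $2^{d+1}C\kappa^2\le1$. Call a pair of functions $(a,\alpha)$ *admissible* if

$$\|a\|_s\le C,\quad \|\alpha\|_s\le C,\quad a\ge C^{-1},\quad \alpha\ge1+C^{-1}.$$

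No additive structure is imposed on $a$ or $\alpha$. Given a continuous function $\gamma>0$ on $Q$, let $\mathcal F(a,\alpha,\gamma)$ be the class of densities $f$ on $Q\times\mathbb R$ such that, for some $g\in\mathcal G(C)$,

$$\big|f(x,y)-a(x)u_+^{\alpha(x)}\big|\le C\,u_+^{\alpha(x)+\gamma(x)}\quad\text{whenever } u=g(x)-y\le\kappa. \tag{2.1}$$

We wish to estimate $g(0)$ from independent pairs $(X_i,Y_i)$, $1\le i\le n$, with density $f$. Throughout, $K$ and $c$ denote large and small positive constants, not always the same.

Define $p(x)>2$ by (1.1), and put

$$\omega_n=\max\Big\{\theta(0):\ \theta\in\mathcal G(1),\ \ n\int_Q|\theta(x)|^{p(x)}dx\le1\Big\}. \tag{2.2}$$

By equicontinuity, the functions allowed in (2.2) tend to zero uniformly as $n\to\infty$. Since $p>2$, rescaling shows that

$$\theta(0)\le\omega_n\max\Big\{1,\ \Big(n\int|\theta|^p\Big)^{1/2}\Big\}\quad\text{for all }\theta\in\mathcal G(1). \tag{2.3}$$

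In particular, dividing $n$ by a constant does not alter the order of $\omega_n$. We may therefore split the sample into a fixed number of equal parts, use a fresh part at each stage, and write $n$ for the size of a part.

The early stages, described in Lemma 4.2, provide preliminary estimates $\tilde g,\tilde a,\tilde\alpha$. The last two are always truncated to $[C^{-1},C]$ and $[1+C^{-1},C]$. For a large integer $m$, choose bounded functions $\psi_0,\psi_1$, vanishing outside $[1,2]$, such that for $0\le k,l<m$,

$$\int\psi_i(v)\,v^{-k}(\log v)^l\,dv=\begin{cases}1&\text{if }(k,l)=(i,0),\\0&\text{otherwise.}\end{cases} \tag{2.4}$$

This is possible because the functions $v^{-k}(\log v)^l$ are linearly independent. Given a weight function $L(x)$ and a depth $w(x)>0$, put $U_i=\tilde g(X_i)-Y_i$ and

$$Z_i=\frac{\psi_1(U_i/w)}{\tilde a\,\tilde\alpha\,U_i^{\tilde\alpha}},\qquad T(L,w)=\int L\tilde g+\frac1n\sum_iL(X_i)Z_i .$$

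Here $w,\tilde a,\tilde\alpha$ are evaluated at $X_i$, and $Z_i=0$ unless $w\le U_i\le2w$.

Let $\tilde p$ and $\tilde\omega_n$ be computed from $\tilde\alpha$ and $\gamma$. Let $\theta^*$ be the unique maximiser over $\mathcal G(1)$ of the strictly concave functional $\theta(0)-n\tilde\omega_n\int|\theta|^{\tilde p}$. Our estimator is $\hat g(0)=T(L^*,w^*)$, where

$$L^*=n\tilde\omega_n\,\tilde p\,|\theta^*|^{\tilde p-1}\operatorname{sgn}\theta^*,\qquad w^*=\big(|\theta^*|+n^{-1/\tilde p}\big)^{1/(1+\gamma)}. \tag{2.5}$$

**2.2 THEORETICAL RESULTS.** The upper bound requires that, for some $\epsilon_0>0$,

$$\frac q\tau\Big(\frac{p(x)}{\gamma(x)}+\frac ds\Big)\le p(x)^2-\epsilon_0\quad\text{for all }x\in Q. \tag{2.6}$$

**Theorem 2.1.** *Fix $\gamma$ and $\epsilon_0$. The integer $m$ and the preliminary estimators can be chosen, without knowledge of $a$ or $\alpha$, so that*

$$\lim_{\lambda\to\infty}\limsup_{n\to\infty}\ \sup_{(a,\alpha)}\ \sup_{f\in\mathcal F(a,\alpha,\gamma)}P\{|\hat g(0)-g(0)|>\lambda\omega_n\}=0,$$

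*where the outer supremum is over admissible pairs satisfying (2.6).*

Theorem 3.1 will show that $\omega_n$ cannot be improved. To evaluate it, take $S\in\mathcal S$ and consider the slice $Q_S=\{x\in Q:x_j=0\text{ for }j\in S\}$. Let $\mathcal V_S$ be the space of functions $\sum\phi_{S'}(x_{S'})$ on $Q_S$, the sum being over sets $S'$ disjoint from $S$ with $S\cup S'\in\mathcal S$. No regularity is required of the $\phi_{S'}$. Call a finite set $F\subset Q_S$ *determining for $S$* if there are coefficients $c_z$ such that

$$\phi(0)=\sum_{z\in F}c_z\phi(z)\quad\text{for all }\phi\in\mathcal V_S. \tag{2.7}$$

With the infimum taken over determining sets, define

$$p_S=\inf_F\max_{z\in F}p(z),\qquad \frac1\rho=\max_{S\in\mathcal S}\Big(p_S+\frac{|S|}\tau\Big). \tag{2.8}$$

**Theorem 2.2.** *For every continuous $p>2$ we have $\omega_n=n^{-\rho+o(1)}$. In the additive model with $d=2$, formula (2.8) reduces to (1.2). If in that case $p$ is Hölder continuous, then $n^\rho\omega_n$ lies between two powers of $\log n$.*

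**Remark 2.1:** *The smoothness condition.* Since $p>2$, (2.6) holds for every admissible pair if $\tau\ge q\{1/(2\gamma)+d/(4s)\}$ on $Q$. For two additive components it is enough that $\tau,s,\gamma\ge1$.

**Remark 2.2:** *Comparison with the local rate.* The set $\{0\}$ is always determining, so $p_S\le p(0)$. If $S$ is maximal in $\mathcal S$, then $\mathcal V_S$ consists of the constants and $p_S=\min_{Q_S}p$. Hence $1/\rho\le p(0)+q/\tau$, with equality if and only if the origin minimises $p$ on some slice $Q_S$ with $S\in\mathcal S$ and $|S|=q$. Without structure that slice is a single point, and for $d=1$ we recover the exponent of Hall, Nussbaum and Stern. When $q<d$, equality is exceptional.

**Remark 2.3:** *When the bottleneck is inactive.* Consider two additive components, and suppose that every set $\{p<t\}$ is connected. If such a set meets both axes then, being open, it contains a rook path. The third term in (1.2) can then be dropped. Thus $p_*$ matters only if there are several separate sharp regions.

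**Remark 2.4:** *More than two components.* For $d\ge3$ the identities (2.7) need not be alternating sums along paths. For example, every additive function of three variables satisfies

$$2\phi(0,0,0)=\phi(1,0,0)+\phi(0,1,0)+\phi(0,0,1)-\phi(1,1,1),$$

although no two of the points on the right are a rook's move apart.

**2.3 AN EXAMPLE.** Take two additive components, $\tau,s\ge1$ and $\gamma\equiv1$. Any smooth $p>2$ is then obtained by choosing $\alpha=2p-3$. Let $E_1,E_2$ be the squares of side $1/4$ centred at $z_1=(0,\frac12)$ and $z_2=(\frac12,0)$, and put $z_3=(\frac12,\frac12)$. Suppose that

$$p(z_1),\,p(z_2)<p(z_3)-1/\tau,\qquad p(x)-p(z_3)\asymp|x-z_3|^2\ \text{ outside }E_1\cup E_2 .$$

Then the minimax rate at the origin is exactly

$$\omega_n\asymp\delta\equiv(n^{-1}\log n)^{1/p(z_3)}. \tag{2.9}$$

To see this, fix a smooth function $\varphi$ with values in $[0,1]$, equal to 1 on $[-\frac18,\frac18]$ and to 0 outside $(-\frac14,\frac14)$. Put

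$$\phi_0(x)=1-\varphi(x_1-\tfrac12)-\varphi(x_2-\tfrac12). \tag{2.10}$$

Then $\phi_0(0)=1$, $|\phi_0|\le1$, and $\phi_0=0$ on $E_1\cup E_2$. Therefore

$$\int|\delta\phi_0|^p\le\delta^{p(z_3)}\int\delta^{c|x-z_3|^2}dx\le K/n,$$

and (2.3) gives $\omega_n\ge c\delta$. For the reverse inequality, apply Lemma 4.3 below with $\epsilon=(\log n)^{-1/2}$. Use the determining sets $\{z_1\}$, $\{z_2\}$ and $\{z_1,z_3,z_2\}$ for $S=\{1\}$, $\{2\}$ and $\emptyset$ respectively.

The rate (2.9) involves neither $\tau$ nor the sharpness anywhere on the two axes. If $g_2$ were known, we could subtract it and use the model $\mathcal S=\{\emptyset,\{1\}\}$, for which $1/\rho\le p(z_1)+1/\tau<p(z_3)$. The same is true with the components interchanged. So estimating the sum is harder, by a power of $n$, than estimating either component with the other known. This contrasts with the oracle property of additive mean regression (Horowitz, Klemelä and Mammen, 2006).

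## 3. BEST POSSIBLE RATES

In this section the admissible pair $(a,\alpha)$ is fixed, and estimators may depend on it.

**Theorem 3.1.** *Whether or not (2.6) holds,*

$$\liminf_{n\to\infty}\ \inf_T\ \sup_{f\in\mathcal F(a,\alpha,\gamma)}P\{|T-g(0)|\ge\omega_n/2\}>0,$$

*where $T$ ranges over all estimators.*

Next let $\gamma_1,\dots,\gamma_N$ be continuous positive functions, and put $\mathcal F_j=\mathcal F(a,\alpha,\gamma_j)$. Call $(r_1,\dots,r_N)$ *attainable* if, for each $\epsilon>0$, a single estimator $T$ satisfies

$$\sup_{f\in\mathcal F_j}P\{|T-g(0)|>n^{-r_j+\epsilon}\}\to0\quad\text{for every }j.$$

Let $\rho_{jk}$ be the exponent (2.8) computed from $\min(\gamma_j,\gamma_k)$.

**Theorem 3.2.** *Suppose that each $\gamma_j$ satisfies (2.6). Then $(r_1,\dots,r_N)$ is attainable if and only if $\min(r_j,r_k)\le\rho_{jk}$ for all $j,k$, including $j=k$.*

**Remark 3.1:** *The cost of not knowing $\gamma$.* For a curve, $\rho_{jk}=\min(\rho_{jj},\rho_{kk})$, so the individual minimax exponents can be attained together. Now take two additive components with $\tau,s\ge1$, $\alpha\equiv22$ and $\gamma_{1,2}(x)=2\pm(x_1+x_2)/2$.

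In each class the minimum of $p$ on either axis is 8, so $1/\rho_{11}=1/\rho_{22}=8+1/\tau$ by Remark 2.3. For $\min(\gamma_1,\gamma_2)$ we have $p\ge p(0)=9$, so $1/\rho_{12}=9+1/\tau$. An estimator which improves on the local exponent in one class therefore cannot improve on it at all in the other.

**Theorem 3.3.** *Consider two additive components, any $\tau,s>0$, and $a\equiv1$. There is an infinitely differentiable $\alpha\ge2$ with the following property. If $(a,\alpha)$ is admissible and $\gamma$ is a sufficiently small positive constant, then Theorem 3.1 holds with $\omega_n$ replaced by $n^{-\rho'}$, for some $\rho'<\rho$.*

Thus (2.6) cannot simply be deleted from Theorem 2.1.

We begin the proofs in one dimension. Write $H^2(f,f')=\int(f^{1/2}-f'^{1/2})^2$. Let $\chi$ be a smooth nonincreasing function, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. For numbers $a,\alpha,\gamma$ in the ranges of the corresponding functions, put

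$$\ell_0(u)=au_+^\alpha,\qquad \ell_{\theta,w}(u)=\frac{a}{\alpha+1}\,\frac d{du}\{u+\theta\chi(u/w)\}_+^{\alpha+1}.$$

**Lemma 3.1.** *There are constants $M,K$ such that, if $M|\theta|^{1/(1+\gamma)}\le w\le1$, then $\ell_{\theta,w}\ge0$ and:*

*(i) $\ell_{\theta,w}(u)$ equals $\ell_0(u+\theta)$ for $u\le w$ and $\ell_0(u)$ for $u\ge2w$, and $\int(\ell_{\theta,w}-\ell_0)=0$;*

*(ii) $|\ell_{\theta,w}(u)-\ell_0(u+\theta)|\le\frac13(u+\theta)_+^{\alpha+\gamma}$;*

*(iii) $|\ell_{\theta,w}-\ell_0|\le K|\theta|w^{\alpha-1}$ and $H^2(\ell_{\theta,w},\ell_0)\le K\theta^2w^{\alpha-1}$.*

**Proof.** We have $|\theta|/w\le M^{-1}w^\gamma$. For large $M$ the map $u\mapsto u+\theta\chi(u/w)$ is therefore increasing, which gives nonnegativity and (i).

For $u\ge w$ the ratio $\ell_{\theta,w}(u)/\ell_0(u+\theta)$ is $1+O(|\theta|/w)$, and $w\le2(u+\theta)$. This gives (ii) when $M$ is large.

For $u\le2|\theta|$ both $\ell_{\theta,w}$ and $\ell_0$ are $O(|\theta|^\alpha)$, so this range contributes $O(|\theta|^{\alpha+1})$ to $H^2$. For $2|\theta|\le u\le2w$ they differ by $O(|\theta|u^{\alpha-1})$, and the contribution is at most $K\theta^2\int_0^{2w}u^{\alpha-2}du$. Since $\alpha\ge1+C^{-1}$, (iii) follows. ∎

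**Lemma 3.2.** *Let $\gamma,\gamma'$ be continuous and positive, and compute $p$ from $\min(\gamma,\gamma')$. If $\theta\in\mathcal G(1)$ and $\sup|\theta|$ is sufficiently small, there are $f\in\mathcal F(a,\alpha,\gamma)$ and $f'\in\mathcal F(a,\alpha,\gamma')$, with support surfaces $0$ and $\theta$, such that $H^2(f,f')\le K\int|\theta|^p$.*

**Proof.** At each $x$ take $w=M|\theta|^{1/\{1+\min(\gamma,\gamma')\}}$, interpreting $\ell_{0,0}$ as $\ell_0$. Where $\gamma'(x)\le\gamma(x)$, put

$$f=\ell_0(-y),\qquad f'=\ell_{\theta,w}(-y).$$

Elsewhere put

$$f=\ell_{-\theta,w}(\theta-y),\qquad f'=\ell_0(\theta-y).$$

Use these formulae while the argument is at most $2\kappa$, and set both functions to zero beyond that. By (i) and the choice of $\kappa$ they have the same mass, which is at most 1. Spread the remaining mass uniformly over $Q\times[-3,-2]$.

At each $x$, the density with the larger second-order exponent is an exact power near its boundary, and the other satisfies (2.1) by (ii). Finally $\theta^2w^{\alpha-1}\le K|\theta|^p$, so (iii) gives the Hellinger bound. ∎

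**Proof of Theorem 3.1.** Apply Lemma 3.2, with $\gamma'=\gamma$, to a maximiser in (2.2). Then $H^2(f,f')\le K/n$, so the total variation distance between the two sample distributions is bounded away from 1. The corresponding values of $g(0)$ differ by $\omega_n$. ∎

**Proof of Theorem 3.2.** Apply the same argument with $\gamma=\gamma_j$ and $\gamma'=\gamma_k$, and use Theorem 2.2. Every estimator errs by $n^{-\rho_{jk}+o(1)}$, with probability bounded away from zero, on one of $\mathcal F_j,\mathcal F_k$. This proves necessity.

For sufficiency, arrange that $r_1\le\dots\le r_N$. For $j\le k$ let $T_{jk}$ be the estimator of Theorem 2.1 for $\min(\gamma_j,\gamma_k)$. The class for this function contains both $\mathcal F_j$ and $\mathcal F_k$, and $\rho_{jk}\ge r_j$. So on either class the error of $T_{jk}$ is at most $n^{-r_j+\epsilon}$, with probability tending to 1.

Accept $k$ if $|T_{kk}-T_{jk}|\le2n^{-r_j+\epsilon}$ for all $j<k$, and use $T_{kk}$ for the largest accepted $k$. On $\mathcal F_j$, with probability tending to 1, the index $j$ is accepted. The chosen index $k$ then satisfies $k\ge j$, and

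$$|T_{kk}-g(0)|\le|T_{kk}-T_{jk}|+|T_{jk}-g(0)|\le3n^{-r_j+\epsilon}.\qquad∎$$

**Proof of Theorem 3.3.** We mask the weakest link of a path by adding sparse random bumps to $g_1$. Use the notation $z_1,z_2,E_1,E_2,\varphi,\phi_0$ of Section 2.3. Let $\alpha_0=2+2/\tau$, and let $E_0$ be the strip $x_1\le-\frac34$. Choose a smooth $\alpha\ge2$ such that:

- $\alpha(z_1)=\alpha(z_2)=2$;
- $\alpha\ge\alpha_0$ on $E_0$, with equality when $x_1=-1$;
- $\alpha=\alpha_0+1$ outside $E_0\cup E_1\cup E_2$.

Suppose $\gamma\le1$, and let $p_0$ correspond to $\alpha_0$. The first two terms in (1.2) are at most $p_0$. So is the third, by the path $(0,\frac12),(-1,\frac12),(-1,0)$. Hence $\rho\ge1/p_0$. For small $\eta\in(0,\frac12)$ put $\rho'=1/(p_0+\eta)$, $\delta=n^{-\rho'}$ and

$$w=M\delta^{1/(1+\gamma)},\quad \sigma=\delta^{1/(1+\gamma)-\eta},\quad W=M\sigma^{1/(1+\gamma)},\quad h=\sigma^{1/\tau}.$$

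Thus $\delta\ll w\ll\sigma\ll W\ll1$.

Let $\zeta_k$ be independent Bernoulli variables with mean $\delta^\eta$, indexed by the integers $k$ with $-2\le kh\le-\frac23$. Put

$$\xi(x_1)=c\sigma\sum_k\zeta_k\,\varphi\{(x_1/h-k)/4\},\qquad\theta=\delta\phi_0 ,$$

with $c$ so small that $\xi\le\sigma$ and $\|\xi\|_\tau\le\frac12$. For $u=-y\le2\kappa$ define

$$f^0=\ell_{\xi,W}(u),\qquad f^1=\ell_{\xi,W}(u)+(\ell_{\theta,w}-\ell_0)(u+\xi),$$

and complete these to densities as in Lemma 3.2. For $u\le W$ they equal $\ell_0(u+\xi)$ and $\ell_{\theta,w}(u+\xi)$, and for $u>W$ they coincide. Two applications of Lemma 3.1(ii) show that both lie in $\mathcal F(a,\alpha,\gamma)$ for large $n$. Their support surfaces are $\xi$ and $\xi+\theta$, with values $0$ and $\delta$ at the origin.

Let $\bar f^0,\bar f^1$ be the averages over the $\zeta_k$, and let $H_x^2$ denote squared Hellinger distance in $y$ for fixed $x$. For each realisation, $H_x^2(f^0,f^1)\le K\delta^{p(x)}$, and this distance vanishes on $E_1\cup E_2$. By convexity,

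$$H_x^2(\bar f^0,\bar f^1)\le K\delta^{p_0+\eta}\quad\text{for }x\notin E_0 .$$

For $x\in E_0$ let $\pi=P\{\xi(x_1)\ne0\}\le2\delta^\eta$. Near the boundary we may write

$$\bar f^0=(1-\pi)\ell_0+\pi\nu^0,\qquad\bar f^1=(1-\pi)\ell_{\theta,w}+\pi\nu^1,$$

where $\nu^j$ is the average of $f^j$ given $\xi(x_1)\ne0$. We pass from $\bar f^0$ to $\bar f^1$ in two steps.

The functions $\ell_0$ and $\ell_{\theta,w}$ differ only for $|u|\le2w$. There $\pi\nu^0\ge K^{-1}\delta^\eta\sigma^\alpha$, because $\xi(x_1)\ge c\sigma$ with probability at least $\delta^\eta$. By Lemma 3.1(iii) and $\alpha\ge2$, replacing $\ell_0$ by $\ell_{\theta,w}$ costs a squared distance of at most

$$K\,\frac{\delta^2w^{2\alpha-1}}{\delta^\eta\sigma^\alpha}\le K\delta^{p-\eta}(w/\sigma)^\alpha\le K\delta^{p+\eta}.$$

Replacing $\nu^0$ by $\nu^1$ then costs at most $\pi H^2_x(\nu^0,\nu^1)\le K\delta^{p+\eta}$. Since $p\ge p_0$ on $E_0$, we conclude that $H^2(\bar f^0,\bar f^1)\le K\delta^{p_0+\eta}=K/n$.

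It remains to compare the mixture of the $n$-fold products of $f^j$ with the $n$-fold product of $\bar f^j$. The value $f^j(x,y)$ is random only on $\mathcal N=\{x_1\le-\frac12,\ |y|\le2W\}$, where it is at most $KW^{\alpha_0}$. Values at points whose first coordinates are more than $2h$ apart depend on disjoint sets of the $\zeta_k$. So the two sample densities agree unless two observations in $\mathcal N$ have first coordinates within $2h$. Their total variation distance is therefore at most

$$Kn^2h\,W^{2\alpha_0+2}=O(\delta^b),\qquad b=\Big(\frac1{1+\gamma}-\eta\Big)\Big(\frac1\tau+\frac{2\alpha_0+2}{1+\gamma}\Big)-2(p_0+\eta).$$

As $\gamma,\eta\to0$ we have $p_0\to\alpha_0+1$ and $b\to1/\tau>0$. For small $\gamma$ and $\eta$ the total variation distance between the two mixtures is thus bounded away from 1. ∎

## 4. PROOFS OF THEOREMS 2.1 AND 2.2

Until Theorem 2.1 is proved, all bounds are uniform over the densities in that theorem. At each stage we condition on the parts of the sample already used. Put $\Delta=|\tilde a-a|+|\tilde\alpha-\alpha|$, and alongside $Z_i$ define

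$$V_i=w^{-1}(U_i/w)^{-\tilde\alpha}\psi_0(U_i/w).$$

We write $V$ and $Z$ for these quantities regarded as functions of $(x,y)$.

**Lemma 4.1.** *Let $\eta>0$ and $m\ge\max(2,\eta^{-1}\sup\gamma)$. Suppose that, at the point $x$, we have $n^{-1}\le w\le\kappa/3$, $g-\tilde g=O(wn^{-\eta})$ and $\Delta=O(n^{-\eta})$. Then*

$$\int Vf\,dy=aw^\alpha\{1+O(w^\gamma)\},\qquad \int Zf\,dy=(g-\tilde g)\{1+O(\Delta\log n)\}+O(w^{1+\gamma}).$$

*Moreover $V=O(w^{-1})$, $Z=O(w^{-\alpha})$, $\int V^2f\,dy=O(w^{\alpha-1})$ and $\int Z^2f\,dy=O(w^{1-\alpha})$.*

**Proof.** Put $t=(g-\tilde g)/w$. For $1\le v\le2$, condition (2.1) gives

$$v^{-\tilde\alpha}f(x,\tilde g-wv)=w^\alpha\big\{a\,v^{\alpha-\tilde\alpha}(1+t/v)^\alpha+O(w^\gamma)\big\}.$$

By Taylor expansion,

$$v^{\alpha-\tilde\alpha}(1+t/v)^\alpha=\sum_{k,l<m}\binom\alpha k\frac{t^k(\alpha-\tilde\alpha)^l}{l!}\,v^{-k}(\log v)^l+O(n^{-m\eta}),$$

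and $n^{-m\eta}\le w^\gamma$. By (2.4), the sum integrates to 1 against $\psi_0$ and to $\alpha t$ against $\psi_1$. Since $w^{\alpha-\tilde\alpha}=1+O(\Delta\log n)$, the formulae for the means follow. The other bounds hold because $V$ and $Z$ vanish outside an interval of length $w$, on which $f=O(w^\alpha)$. ∎

Define

$$e_1=\frac1{p+q/\tau},\qquad e_2=\frac1{p+p/\gamma+d/s}.$$

Then $e_1+e_2-1/p=p^{-1}e_1e_2\{p^2-(q/\tau)(p/\gamma+d/s)\}$, and $e_2<\gamma/\{p(1+\gamma)\}$. So (2.6) implies that, for some $c_0>0$,

$$e_1+e_2\ge\frac1p+c_0,\qquad e_1\ge\frac1{p(1+\gamma)}+c_0. \tag{4.1}$$

**Lemma 4.2.** *For each $\epsilon>0$ there are estimators such that, with probability tending to 1,*

$$|\tilde g-g|\le n^{-e_1+\epsilon}\quad\text{and}\quad\Delta\le n^{-e_2+\epsilon}\quad\text{throughout }Q.$$

**Proof.** *Step 1: crude estimates.* Divide $Q$ into equal cubes of volume $\asymp n^{-1/2}$, and let $b=\min\{\min(\tau,1)/(2d),\,1/(4C+4)\}$. Over each cube, the expected number of observations within depth $n^{-b}$ of the surface is at least $cn^{1/4}$. Take $\tilde g$ to be the largest $Y_i$ over the cube. With probability tending to 1, its error is uniformly $O(n^{-b})$.

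Next count the observations over each cube with $Y_i\ge\tilde g(X_i)-w$, for $w=n^{-b/2}$ and for twice that value. By (2.1), Hölder continuity and Bernstein's inequality, with probability tending to 1 every count equals

$$n\cdot\text{volume}\cdot\frac{aw^{\alpha+1}}{\alpha+1}\{1+O(n^{-c})\},$$

where $a,\alpha$ may be evaluated anywhere in the cube. Solve the two equations for $\alpha$ and $a$. We now have $|\tilde g-g|+\Delta=O(n^{-c_1})$ for some $c_1>0$.

Choose $\eta>0$ small in terms of $\epsilon,c_0,c_1$ and the fixed parameters. Divide $Q$ into a fixed number of cubes $J$, on each of which $\alpha$ and $\gamma$ vary by at most $\eta^2$. Evaluating $\gamma$ and the crude $\tilde\alpha$ at the centre of $J$ gives numbers $\gamma_J,e_{1J},e_{2J}$ within $O(\eta^2)$ of $\gamma,e_1,e_2$ on $J$.

We treat each $J$ separately. Estimates are computed on a grid of mesh $n^{-1/\min(1,\tau,s)}$ and extended as step functions. This adds an error $O(n^{-1})$, and allows a union bound over polynomially many points.

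*Step 2: improving $\tilde g$.* Suppose that $\tilde g-g=O(n^{-e})$ on $J$, where $c_1\le e<e_{1J}-\eta$. Put

$$e'=\min(e+\eta,\ e_{1J}-\eta),\quad\delta=n^{-e'},\quad h=\delta^{1/\tau},\quad w=\delta^{1/(1+\gamma)}.$$

Lemma 4.1 applies, because $(e+\eta)/(1+\gamma)\le e-\eta$ when $\eta$ is small.

Fix $x\in J$. Let $A_j$ be the uniform density on the $j$th side of $J$. Let $B_j$ be a kernel of bandwidth $h$, supported in that side and one-sided if necessary, which reproduces at $x_j$ all polynomials of degree less than $\tau$. Put

$$L=\sum_{S\in\mathcal S}\ \bigotimes_{j\in S}(B_j-A_j)\otimes\bigotimes_{j\notin S}A_j. \tag{4.2}$$

If the sum ran over all subsets $S$ it would equal $\bigotimes_jB_j$. The missing terms annihilate $g$, since each $B_j-A_j$ has integral zero. Therefore

$$\int Lg=g(x)+O(\delta),\qquad\int|L|=O(1),\qquad\sup|L|=O(h^{-q}).$$

By Lemma 4.1, the bias of $T(L,w)$ for $g(x)$ is $O(\delta+n^{-e-c_1}\log n)=O(\delta)$. On $J$ we have

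$$w^{1-\alpha}=\delta^{2-p},\qquad w^{-\alpha}\le\delta^{1-p},\qquad h^{-q}\delta^{-p}=n^{e'/e_1}\le n^{1-\eta}.$$

So the variables $L(X_i)Z_i$ are bounded by $K\delta n^{1-\eta}$ and have second moments at most $K\delta^2n^{1-\eta}$. By Bernstein's inequality, $T(L,w)$ is within $\delta$ of its mean except with probability $2\exp(-cn^\eta)$.

This gives a new $\tilde g$ with error $O(n^{-e'})$ on $J$. After at most $1/\eta$ repetitions the error is $O(n^{-e_{1J}+\eta})$.

*Step 3: improving $\tilde a$ and $\tilde\alpha$.* Take the constants $w=n^{-(e_{2J}-\eta)/\gamma_J}$ and $h=n^{-e_{2J}/s}$. Since $e_2/\gamma<1/\{p(1+\gamma)\}$, Step 2 and (4.1) show that Lemma 4.1 applies to $w$ and to $2w$. On $J$,

$$w^\gamma=n^{-e_2+\eta+O(\eta^2)},\qquad nh^dw^{\alpha+1+2\gamma}=nh^d(w^\gamma)^{p+p/\gamma}\ge n^\eta. \tag{4.3}$$

For $x\in J$, let $B$ be a product kernel of bandwidth $h$, supported in $J$, which reproduces at $x$ all polynomials of degree less than $s$. Put $R_w=n^{-1}\sum B(X_i)V_i$.

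On the support of $B$, the function $a\,w^{\alpha-\alpha(x)}$ has $s$th order Hölder norm $O\{(\log n)^{s+1}\}$. So $R_w$ estimates $a(x)w^{\alpha(x)}$ with relative bias $O(n^{-e_2+2\eta})$. After division by $w^{\alpha(x)}$, both the summands and their second moments are $O(h^{-d}w^{-\alpha(x)-1})$. By (4.3) and Bernstein's inequality, the relative stochastic error is $O(w^\gamma)$ except with probability $2\exp(-cn^\eta)$. The same holds for $R_{2w}$.

The estimates $\tilde\alpha=\log_2(R_{2w}/R_w)$ and $\tilde a=R_ww^{-\tilde\alpha}$ therefore satisfy $\Delta=O(n^{-e_2+2\eta}\log n)$. Taking $3\eta<\epsilon$ completes the proof. ∎

**Proof of Theorem 2.1.** Work on the event of Lemma 4.2, with $3\epsilon$ smaller than both $c_0$ and a uniform lower bound for $e_2$. Then $\tilde p-p=O(n^{-\epsilon})$, so $t^p\asymp t^{\tilde p}$ for $n^{-1}\le t\le1$. For $t<n^{-1}$ both powers are at most $n^{-2}$. It follows from (2.3) that $\tilde\omega_n\asymp\omega_n$.

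Put $I=n\int|\theta^*|^{\tilde p}$. Comparing $\theta^*$ with the zero function, and using (2.3) for $\tilde p$, we get

$$\tilde\omega_nI\le\theta^*(0)\le\tilde\omega_n\max(1,I^{1/2}).$$

Hence $I\le1$ and $\theta^*(0)\le\tilde\omega_n$. Differentiating the criterion at $\theta^*$ in the direction $\theta-\theta^*$ gives

$$\theta(0)-\int L^*\theta\le\theta^*(0)-\int L^*\theta^*\le\tilde\omega_n\quad\text{for all }\theta\in\mathcal G(1).$$

Taking $\theta=\pm g/C$, we obtain

$$\Big|g(0)-\int L^*g\Big|\le C\tilde\omega_n. \tag{4.4}$$

Let $v=|\theta^*|+n^{-1/\tilde p}=(w^*)^{1+\gamma}$. Because $I\le1$,

$$\sup v\to0,\qquad v\ge cn^{-1/p},\qquad\int v^p\le K/n,\qquad|L^*|\le Kn\omega_nv^{p-1}.$$

The second inequality in (4.1) shows that Lemma 4.1 applies to $w^*$. The first shows that $|g-\tilde g|\,\Delta\log n=O(n^{-1/p})=O(v)$. Consequently

$$\Big|E\hat g(0)-\int L^*g\Big|\le K\int|L^*|\,v\le Kn\omega_n\int v^p\le K\omega_n,$$

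$$\operatorname{var}\hat g(0)\le\frac Kn\int(L^*)^2v^{2-p}\le Kn\omega_n^2\int v^p\le K\omega_n^2.$$

These bounds, (4.4) and Chebyshev's inequality prove the theorem. ∎

The remaining arguments are deterministic. Distances are measured in the maximum norm, and $p_\epsilon(z)$ denotes the maximum of $p$ within distance $\epsilon$ of $z$.

**Lemma 4.3.** *For each $S\in\mathcal S$ let $F_S$ be a determining set, with coefficients $c_{S,z}$. If $0<\delta^{1/\tau}\le\epsilon\le1$, then*

$$\omega_n\le K\delta\sum_{S\in\mathcal S}\sum_{z\in F_S}|c_{S,z}|\,\big\{1+n^{-1}\epsilon^{-d}\delta^{-p_\epsilon(z)-|S|/\tau}\big\},$$

*where $K$ depends only on $d$ and $\tau$.*

**Proof.** Let $\theta$ be allowed in (2.2), and put $h=\delta^{1/\tau}$. For $t\in[-1,1]$ let $A_t$ be the uniform density on $[t-\epsilon,t+\epsilon]\cap[-1,1]$. Let $B$ be a kernel on $[-h,h]$, bounded by $K/h$, which reproduces at 0 all polynomials of degree less than $\tau$. For $z\in Q_S$ define

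$$\phi_S(z)=\int\theta\cdot\bigotimes_{j\in S}(B-A_0)\otimes\bigotimes_{j\notin S}A_{z_j}.$$

As at (4.2), $\theta(0)=\sum_{S\in\mathcal S}\phi_S(0)+O(\delta)$.

A component of $\theta$ contributes to $\phi_S$ only if its index set has the form $S\cup S'$, with $S'$ disjoint from $S$. Its contribution then depends on $z_{S'}$ alone. Hence $\phi_S\in\mathcal V_S$, and $\phi_S(0)=\sum_zc_{S,z}\phi_S(z)$.

Multiply out the factors $B-A_0$. This bounds $|\phi_S(z)|$ by a constant times a sum of $2^{|S|}$ averages of $|\theta|$ over boxes. Each box lies within distance $\epsilon$ of $z$ and has volume at least $\epsilon^dh^{|S|}$. Since $|\theta|\le\delta+\delta^{1-p}|\theta|^p$, each average is at most

$$\delta+\delta^{1-p_\epsilon(z)}\big/\big(n\epsilon^dh^{|S|}\big).$$

The term $O(\delta)$ is absorbed because $\sum_zc_{S,z}=1$. ∎

**Proof of Theorem 2.2.** *Upper bound.* Let $t>1/\rho$. By continuity we can fix determining sets and $\epsilon>0$ such that $p_\epsilon(z)+|S|/\tau\le t$ for all $S\in\mathcal S$ and $z\in F_S$. Lemma 4.3 with $\delta=n^{-1/t}$ gives $\omega_n=O(n^{-1/t})$.

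*Lower bound.* Let $S$ attain the maximum in (2.8). For a large integer $N$, let $\Gamma$ be the set of points of $Q_S$ whose coordinates are multiples of $1/N$. Let $\beta_N$ be the largest variation of $p$ over distance $1/N$.

The finite set $F=\{z\in\Gamma:p(z)<p_S\}$ is not determining. So evaluation at 0 is not a linear combination of the evaluations on $F$, and some $\phi\in\mathcal V_S$ vanishes on $F$ and has $\phi(0)=1$. Take a smooth function $\chi_0\ge0$, supported in $(-1,1)$, whose integer translates sum to 1. Put

$$\bar\phi(x)=\sum_{z\in\Gamma}\phi(z)\prod_{j\notin S}\chi_0\{N(x_j-z_j)\}.$$

This operation turns a function of $x_{S'}$ into a smooth function of $x_{S'}$. Thus $\bar\phi$ is a member of $\mathcal V_S$ with smooth components, and $\bar\phi(0)=1$. Now define

$$\delta=n^{-1/(\rho^{-1}-\beta_N)},\qquad h=\delta^{1/\tau},\qquad\theta(x)=\frac{c\,\delta\,\bar\phi(x)}{\|\bar\phi\|_\tau}\prod_{j\in S}\varphi(x_j/h).$$

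For small $c$ we have $\theta\in\mathcal G(1)$ and $|\theta|\le\delta$. Once $h\le1/N$, any point where $\theta\ne0$ is within $1/N$ of $\Gamma\setminus F$, and so satisfies $p\ge p_S-\beta_N$. Hence

$$\int|\theta|^p\le2^dh^{|S|}\delta^{p_S-\beta_N}=2^d/n.$$

By (2.3),

$$\omega_n\ge c\,\|\bar\phi\|_\tau^{-1}\,n^{-1/(\rho^{-1}-\beta_N)}. \tag{4.5}$$

Since $\beta_N\to0$, we have proved that $\omega_n=n^{-\rho+o(1)}$.

*Two additive components.* Remark 2.2 identifies $p_{\{1\}}$ and $p_{\{2\}}$. The alternating sum of an additive function along a rook path equals its value at the origin, so $p_\emptyset\le p_*$.

Conversely, regard a finite set $F$ as the edge set of a bipartite graph whose vertices are abscissae and ordinates. Let $I_1$ and $I_2$ be the sets of abscissae and ordinates connected to the abscissa 0, with $0\in I_1$. If $F$ contains no rook path then $0\notin I_2$. In that case

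$$\phi(x)=1_{I_1}(x_1)-1_{I_2}(x_2) \tag{4.6}$$

vanishes on $F$ and equals 1 at the origin, so $F$ is not determining. Therefore $p_\emptyset=p_*$, and (1.2) follows.

Finally, let $p$ be Hölder continuous. Take $N$ of the order of a power of $\log n$, so large that $\beta_N\le1/\log n$. In the lower bound we may use (4.6) when $S=\emptyset$, and $\phi\equiv1$ otherwise. Then $\|\bar\phi\|_\tau\le KN^\tau$, and (4.5) gives $\omega_n\ge cN^{-\tau}n^{-\rho}$.

For the upper bound, take a rook path on which $p\le p_*+1/\log n$, round its coordinates to multiples of $1/N$, and delete loops. The result is a determining set for $\emptyset$ with at most $4N+1$ points and coefficients $\pm1$. For the singletons use minimisers of $p$ on the axes. Lemma 4.3, with $\epsilon=1/N$ and $\delta=n^{-\rho}$, gives $\omega_n\le KN^3n^{-\rho}$. ∎
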